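\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\signs}{\{\pm1\}}

\begin{document}

\title[Equilibria of harmonic games]{Equilibria of harmonic games: a dichotomy for co-measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{APSV} attach a class of harmonic games to every pair $(\mu,\gamma)$ of measures and co-measures. When $\gamma$ is a product, they give a formula for a completely mixed equilibrium of these games. We show that the product assumption cannot be weakened. Non-product co-measures exist only with $n\ge3$ players. For each of them, some harmonic game has no completely mixed equilibrium and, once strategies may be duplicated, the equilibria of any finite $n$-player game are exactly the marginals of the equilibria of a harmonic game. We also quantify the failure of the product property by a number $\theta$. For payoffs in $[0,1]$, an $(n-1)^2\theta$-equilibrium can be found without looking at the payoffs. For fixed $n$ this order is optimal: if $\theta>0$, strategies may be duplicated or deleted, and $\mu$ is unrestricted, then accuracy $\eps_0\theta$, for an absolute constant $\eps_0>0$, requires $N^{2-o(1)}$ payoff queries on games with $O(N^2)$ strategy profiles.
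\end{abstract}

\maketitle

\section{Introduction}

A decomposition of games is useful when its components are easier to analyze than the game itself. In the decomposition of \citet{CMOP}, the potential component has a pure equilibrium, and uniform mixing is an equilibrium of the harmonic component. To make the decomposition compatible with duplications of strategies and scalings of payoffs, \citet{APSV} let it depend on two parameters. Each player $i$ has a measure $\mu^i$ on her own strategies and a \emph{co-measure} $\gamma^i$ on the profiles of her opponents.

For all values of these parameters the potential component still has a pure equilibrium. The harmonic component is less well understood. If $\gamma$ is a product, all $(\mu,\gamma)$-harmonic games share an explicit completely mixed equilibrium \citep[Corollary~2.8]{APSV}. For general $\gamma$, Theorem~2.5 of that paper gives an equilibrium only of a rescaled game, and Example~2.6 shows that a common equilibrium may fail to exist.

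The following variant of that example shows what else can happen. Three players each choose a sign. Player~2 plays matching pennies against player~1 for a stake of $2$, and against player~3 for a stake of $1$. This game is harmonic in the sense of \citet{CMOP}. Now double the payoffs of player~3 whenever player~2 chooses $+$. With player~1 choosing the row, player~2 the column, and player~3 the matrix, we get
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{+}&\multicolumn{1}{c}{-}\\ \cline{2-3}
+&2,\,-3,\,2&-2,\,3,\,-1\\ \cline{2-3}
-&-2,\,1,\,2&2,\,-1,\,-1\\ \cline{2-3}
\multicolumn{1}{r}{}&\multicolumn{2}{c}{+}
\end{array}
\qquad
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{+}&\multicolumn{1}{c}{-}\\ \cline{2-3}
+&2,\,-1,\,-2&-2,\,1,\,1\\ \cline{2-3}
-&-2,\,3,\,-2&2,\,-3,\,1\\ \cline{2-3}
\multicolumn{1}{r}{}&\multicolumn{2}{c}{-}
\end{array}
\]
The new game is harmonic for the co-measure that undoes the doubling. In equilibrium player~2 must toss a fair coin: otherwise player~1 would match her likelier sign, and she would switch to the other one. Player~3 counts one side of this coin twice, so she strictly prefers $+$. In the unique equilibrium the players choose $+$ with probabilities $1/4$, $1/2$, and $1$. Players~1 and~3 behave as if they disagreed about the bias of the coin.

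This paper asks how much of the equilibrium theory of harmonic games survives outside the product case. One might hope for a more complicated formula, an efficient algorithm, or an intermediate class of well-behaved co-measures. We define the \emph{disagreement} $\theta(\gamma)\in[0,1)$, which vanishes exactly on products, and we prove the following for $n\ge3$ players.

\begin{enumerate}
\item The $(\mu,\gamma)$-harmonic games all have completely mixed equilibria if and only if $\gamma$ is a product. The same is true of the existence of a common equilibrium (Theorem~\ref{th:char}).

\item Fix any $\mu$ and any non-product $\gamma$. After duplicating strategies, the equilibria of any finite $n$-player game are exactly the marginals of the equilibria of a harmonic game, and the two equilibrium sets have the same homotopy type (Theorem~\ref{th:univ}). For rational parameters, locating equilibria in these harmonic games is as hard as in general games (Corollary~\ref{co:hard}). This is our main result.

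\item Up to homeomorphism, the equilibrium set of any bimatrix game arises from a three-player harmonic game of \citet{CMOP} by multiplying just two payoff entries by a prescribed positive factor $\beta\ne1$ (Theorem~\ref{th:one}).

\item For payoffs in $[0,1]$, a profile depending only on $(\mu,\gamma)$ is an $(n-1)^2\theta$-equilibrium of every $(\mu,\gamma)$-harmonic game. If strategies may be duplicated or deleted and the measure is unrestricted, then, for every non-product $\gamma$, accuracy $\eps\theta/648$ is at least as hard to reach as accuracy $\eps$ in bimatrix games (Proposition~\ref{pr:upper} and Theorem~\ref{th:approx}).
\end{enumerate}

The main construction has a simple interpretation. A normalized harmonic game is a system of zero-sum transfers, which each player evaluates with her own weights. If two players weigh the sides of a coin differently, a bet between them can create any surplus or deficit, and so it can finance arbitrary payoffs. The work lies in making the players toss the coin and accept the bet in \emph{every} equilibrium, using only transfers that keep the game harmonic.

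\subsection{Related literature}

The positive results that we know of after \citet{APSV} concern the case $\gamma\equiv1$. In that case \citet{LMPPP} show that regularized learning with an extrapolation step converges to an equilibrium, and \citet{Laz} obtain convergence rates for optimistic learning. \citet{AFSZ} compute equilibria in polynomial time without being given $\mu$. \citet[footnote~5]{LMPPP} set co-measures aside because they do not change the preference structure of the game. They do leave the comparison of pure strategies against pure opponents unchanged. Our results show that for mixed equilibria the restriction matters, even when $\mu$ and $\gamma$ are known.

The closest hardness result that we know of is due to \citet{CD}. Polymatrix games with zero-sum edges are tractable, but those with strictly competitive edges are PPAD-complete. There too the difficulty comes from inconsistent rescalings of zero-sum interactions. Their number of players grows with the input. Here the number of players and the scaling factors are fixed in advance, every non-product choice of factors is covered, and the unscaled game has a known completely mixed equilibrium.

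\citet{TC} characterize the payoff transformations that leave equilibrium sets unchanged. Theorem~\ref{th:char}(e) deals only with scalings, but it allows the equilibria to be moved by an arbitrary map.

Our constructions borrow three ideas. Letting one player balance the payoffs of the others goes back to \citet{vNM}. High-stakes games of matching-pennies type are a standard way of fixing marginal distributions \citep{Alt,DGP,CDT}. The link between differing priors and mutually profitable bets is classical \citep[see][]{Mor,Sam}. The computational consequences rest on the lower bounds for general games of \citet{DGP}, \citet{CDT}, \citet{EY}, \citet{Rub}, and \citet{GR}.

\subsection{Structure of the paper}

Section~\ref{se:comeasures} defines the disagreement and characterizes product co-measures. Section~\ref{se:nonproduct} describes the equilibria that arise in the non-product case. The proofs are collected in Appendix~\ref{app:proofs}.

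\section{Co-measures and harmonic games}\label{se:comeasures}

\subsection{Notation and definitions}\label{ss:notation}

There are $n$ players, and superscripts refer to them. Player $i$ has a finite set $S^i$ of at least two strategies. We write $S=\prod_iS^i$ and $S^{-i}=\prod_{j\ne i}S^j$. A \emph{game} is a vector $g=(g^i)_i$ of real functions on $S$, extended multilinearly to mixed profiles. Its set of Nash equilibria is $\NE(g)$. A mixed profile is an \emph{$\eps$-equilibrium} if no player gains more than $\eps$ by deviating. The symbol $\E$ denotes expectation under the mixed profile at hand.

A \emph{measure vector} $\mu$ consists of functions $\mu^i\colon S^i\to(0,\infty)$. We put $m^i=\sum_{s^i}\mu^i(s^i)$ and $\mu^{-i}(s^{-i})=\prod_{j\ne i}\mu^j(s^j)$. A \emph{co-measure vector} $\gamma$ consists of functions $\gamma^i\colon S^{-i}\to(0,\infty)$, which we also view as functions on $S$. The \emph{scaled game} $\gamma\cdot g$ has payoffs $\gamma^ig^i$. It is convenient to set
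\[
\rho^i=\frac1{m^i\gamma^i}.
\]
A function $f$ on $S$ is \emph{$i$-centered} if $\sum_{t^i}\mu^i(t^i)f(t^i,s^{-i})=0$ for all $s^{-i}$.

\begin{definition}[\citealp{APSV}]
A game $g$ is \emph{$\mu$-normalized} if every $g^i$ is $i$-centered. It is \emph{$(\mu,\gamma)$-harmonic} if, for all $s\in S$,
\begin{equation}\label{eq:harm}
\sum_i\sum_{t^i\in S^i}\mu^i(t^i)\,\gamma^i(s^{-i})\bigl(g^i(s)-g^i(t^i,s^{-i})\bigr)=0 .
\end{equation}
The vector $\gamma$ is a \emph{product} if there are positive functions $c^j$ on $S^j$ with $\gamma^i(s^{-i})=\prod_{j\ne i}c^j(s^j)$ for all $i$.
\end{definition}

The harmonic games of \citet{CMOP} correspond to $\mu\equiv1$ and $\gamma\equiv1$. With two players every co-measure vector is a product, so \emph{we assume $n\ge3$ throughout}.

We call a family $h=(h^i)_i$ of functions on $S$ \emph{balanced} if every $h^i$ is $i$-centered and $\sum_ih^i=0$. The next lemma restates two facts from \citet[Proposition~A.8 and Theorem~2.5]{APSV}.

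\begin{lemma}\label{le:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $h$ is balanced, then the game $(\rho^ih^i)_i$ is $\mu$-normalized and $(\mu,\gamma)$-harmonic.
\item[(b)] If $g$ is $(\mu,\gamma)$-harmonic, then
\[
U^i(r^i)=\sum_{s^{-i}}\mu^{-i}(s^{-i})\,\gamma^i(s^{-i})\,g^i(r^i,s^{-i})
\]
does not depend on $r^i$. Thus $(\mu^i/m^i)_i\in\NE(\gamma\cdot g)$.
\end{enumerate}
\end{lemma}

\subsection{Product co-measures}\label{ss:product}

The following index compares the weights that two players put on two strategies of a third player.

\begin{definition}
Let $\lambda(\gamma)$ be the maximum of
\[
\frac{\gamma^i(s)\,\gamma^k(t)}{\gamma^i(t)\,\gamma^k(s)}
\]
over all distinct players $i,j,k$ and all $s,t\in S$ with $s^{-j}=t^{-j}$. The \emph{disagreement} of $\gamma$ is
\[
\theta(\gamma)=\frac{\lambda(\gamma)-1}{\lambda(\gamma)+1}\in[0,1).
\]
\end{definition}

We write $\lambda$ and $\theta$ when $\gamma$ is clear. The example in the Introduction has $\theta=1/3$, and Example~2.6 of \citet{APSV} has $\theta=1/5$. When $\theta$ is small, their equilibrium formula remains approximately valid.

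\begin{proposition}\label{pr:upper}
For every $(\mu,\gamma)$ there is a completely mixed profile that is an $(n-1)^2\theta(\gamma)$-equilibrium of every $(\mu,\gamma)$-harmonic game with payoffs in $[0,1]$.
\end{proposition}

The exact conclusions, however, hold only for products.

\begin{theorem}\label{th:char}
For every $(\mu,\gamma)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma$ is a product;
\item[(b)] $\theta(\gamma)=0$;
\item[(c)] the $(\mu,\gamma)$-harmonic games have a common equilibrium;
\item[(d)] every $(\mu,\gamma)$-harmonic game has a completely mixed equilibrium;
\item[(e)] there is a map $\Phi$ from mixed profiles to mixed profiles such that $\Phi(\NE(\gamma\cdot g))\subseteq\NE(g)$ for every game $g$ on $S$.
\end{enumerate}
\end{theorem}

That (a) implies (c), (d), and (e) is due to \citet[Corollary~2.8 and Lemma~A.13]{APSV}. The point here is the converses.

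\section{Equilibria under non-product co-measures}\label{se:nonproduct}

Theorem~\ref{th:char} leaves open the possibility that equilibria have some other special structure when $\theta>0$. We now show that they can reproduce the equilibria of arbitrary games.

\subsection{Games with duplicate strategies}\label{ss:univ}

\begin{definition}
A co-measure vector $\check\gamma$ on $\check S$ is \emph{derived} from $\gamma$ if there are maps $\pi^i\colon\check S^i\to S^i$ such that $\check\gamma^i(s)=\gamma^i(\pi^1(s^1),\dots,\pi^n(s^n))$ for all $i$ and $s$. The pair $(\check\mu,\check\gamma)$ is an \emph{extension} of $(\mu,\gamma)$ if, in addition, $\mu^i$ is the image of $\check\mu^i$ under $\pi^i$ for every $i$.
\end{definition}

Extensions are obtained by iterating the duplication of \citet[Section~3.2]{APSV}: the measure of a strategy is split among its copies, and the values of the co-measures are repeated.\footnote{Repeating the values is the convention used in the proof of their Lemma~3.14. Their Definition~3.13 displays a sum instead.} An extension has the same disagreement as the original pair. A derived vector may also omit strategies, and it satisfies $\theta(\check\gamma)\le\theta(\gamma)$.

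Given maps $\alpha^i\colon\check S^i\to A^i$ and a mixed profile $x$ on $\check S$, let $\alpha_*x$ be the profile of the laws of the $\alpha^i$. We call it the profile of \emph{marginals} of $x$.

\begin{theorem}\label{th:univ}
Let $\mu$ be any measure vector and let $\gamma$ be any co-measure vector that is not a product. Let $u$ be an $n$-player game with strategy sets $A^i$ of size at most $N$. Then there exist an extension $(\check\mu,\check\gamma)$ of $(\mu,\gamma)$, a $\check\mu$-normalized $(\check\mu,\check\gamma)$-harmonic game $g$, and maps $\alpha^i\colon\check S^i\to A^i$ such that:
\begin{enumerate}
\item[(a)] $\alpha_*(\NE(g))=\NE(u)$;
\item[(b)] the map $\alpha_*\colon\NE(g)\to\NE(u)$ has convex fibers and is a homotopy equivalence;
\item[(c)] $|\check S^i|\le8N^2+2|S^i|$ for every $i$.
\end{enumerate}
For fixed rational $(\mu,\gamma)$ and rational $u$, these objects are rational and can be computed from $u$ in polynomial time.
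\end{theorem}

Being normalized and harmonic, $g$ is its own harmonic component in the $(\check\mu,\check\gamma)$-decomposition. Extensions of products are products, so there are just two cases. Either all harmonic components over all extensions of $(\mu,\gamma)$ have an explicit equilibrium, or they reproduce the equilibria of all $n$-player games.

By \emph{strong approximation} we mean the following problem: given a rational game and a rational $\eps>0$ in binary, find a point within distance $\eps$ of an equilibrium in the maximum norm. For each fixed $n\ge3$ this problem is PPAD-hard \citep{DGP,CDT} and complete for the class $\mathrm{FIXP}_a$ \citep{EY}.

\begin{corollary}\label{co:hard}
Fix a rational pair $(\mu,\gamma)$ such that $\gamma$ is not a product. Strong approximation for harmonic games over rational extensions of $(\mu,\gamma)$ is polynomial-time equivalent to strong approximation for all $n$-player games. This holds even if the extension is given with the game.
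\end{corollary}

\subsection{Scaling at a single profile}\label{ss:one}

In Theorem~\ref{th:univ}, the entries of $\gamma$ that cause the disagreement are repeated many times. For bimatrix games a single entry is enough, and the equilibrium set is recovered up to homeomorphism.

\begin{theorem}\label{th:one}
Let $u$ be a two-player game on $A^1\times A^2$, and let $\beta>0$ with $\beta\ne1$. There is a three-player game $g$ of size $(2|A^1|+1)\times(2|A^2|+1)\times2$, harmonic for $\mu\equiv1$ and $\gamma\equiv1$, with the following property. If the two payoffs of player~$3$ against one particular profile of her opponents are multiplied by $\beta$, then the equilibrium set of the resulting game is homeomorphic to $\NE(u)$.
\end{theorem}

The resulting game is harmonic for the co-measure vector with one entry equal to $1/\beta$ and all others equal to $1$. Note that $g$ depends on $\beta$, and that the statement concerns exact equilibria.

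\subsection{Approximate equilibria}\label{ss:approx}

Theorem~\ref{th:univ} does not distinguish between small and large positive values of $\theta$. Approximate equilibria do, as Proposition~\ref{pr:upper} shows. The next result provides the matching lower bound.

\begin{theorem}\label{th:approx}
Let $\gamma$ have disagreement $\theta>0$, and let $N\ge2$. There are a measure vector $\check\mu$ and a co-measure vector $\check\gamma$ derived from $\gamma$, on strategy sets of sizes $4N,2N,2,\dots,2$ in some order, with the following property. For every $N\times N$ two-player game $u$ with payoffs in $[0,1]$, there is a $(\check\mu,\check\gamma)$-harmonic game $g$ with payoffs in $[0,1]$ such that:
\begin{enumerate}
\item[(a)] each payoff of $g$ is a fixed affine function of the two payoffs of $u$ at one profile;
\item[(b)] for $0<\eps\le1$, suitable marginals of any $(\eps\theta/648)$-equilibrium of $g$ form an $\eps$-equilibrium of $u$. The maps defining the marginals do not depend on $u$.
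\end{enumerate}
\end{theorem}

We combine this with two results on $N\times N$ games with payoffs in $[0,1]$. Both hold for a sufficiently small absolute constant $\eps>0$. A bounded-error randomized algorithm needs $N^{2-o(1)}$ payoff queries to find an $\eps$-equilibrium \citep[Theorem~1 and the discussion following it]{GR}. Under the Exponential Time Hypothesis for PPAD, finding one requires time $N^{\log^{1-o(1)}N}$ \citep[Hypothesis~1 and Theorem~1.2]{Rub}.

\begin{corollary}\label{co:approx}
There is an absolute constant $\eps_0>0$ with the following property. Fix $\gamma$ with $\theta=\theta(\gamma)>0$. Consider the games with payoffs in $[0,1]$ that are harmonic for a pair $(\check\mu,\check\gamma)$ known to the algorithm, where $\check\gamma$ is derived from $\gamma$ and $\check\mu$ is arbitrary.
\begin{enumerate}
\item[(a)] An $(n-1)^2\theta$-equilibrium can be found with no payoff queries.
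\item[(b)] On such games with $O(N^2)$ profiles, a bounded-error randomized algorithm needs $N^{2-o(1)}$ payoff queries in the worst case to find an $\eps_0\theta$-equilibrium.
\item[(c)] If $\gamma$ is rational and the Exponential Time Hypothesis for PPAD holds, then finding an $\eps_0\theta$-equilibrium in these games requires time $N^{\log^{1-o(1)}N}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For fixed $n$, the best accuracy attainable with few queries is therefore of order $\theta$, uniformly in $\gamma$. We do not determine the optimal dependence on $n$. Also, Theorem~\ref{th:approx} deletes strategies and chooses the measure, whereas Theorem~\ref{th:univ} uses only extensions of the given pair.
\end{remark}

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proofs of Section~\ref{ss:notation}}

\begin{proof}[Proof of Lemma~\ref{le:basic}]
(a) Since $\rho^i$ does not depend on $s^i$, the function $g^i=\rho^ih^i$ is $i$-centered. The $i$-th term of \eqref{eq:harm} is then $m^i\gamma^ig^i=h^i$, and these terms add up to zero.

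(b) Write \eqref{eq:harm} at $(r^i,s^{-i})$, multiply by $\mu^{-i}(s^{-i})$, and sum over $s^{-i}$. The contribution of each player $j\ne i$ vanishes, because its summand changes sign when $s^j$ and $t^j$ are exchanged. What remains is $m^iU^i(r^i)=\sum_{t^i}\mu^i(t^i)U^i(t^i)$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:product}}

\begin{lemma}\label{le:near}
There are positive functions $c^j$ on $S^j$ such that, for every $i$, the function $R^i=\gamma^i/\prod_{j\ne i}c^j$ satisfies $\max R^i\le\lambda^{(n-1)^2}\min R^i$.
\end{lemma}

\begin{proof}
Fix $o\in S$. For each $j$ choose a player $k(j)\ne j$ and put $c^j(t^j)=\gamma^{k(j)}(t^j,o^{-j})$.

Fix $j\ne i$ and $r^j,t^j\in S^j$. For $l\ne j$ let
\[
Q^l(s^{-j})=\frac{\gamma^l(t^j,s^{-j})}{\gamma^l(r^j,s^{-j})}.
\]
Then $Q^l$ does not depend on $s^l$, and $Q^l/Q^{l'}\in[1/\lambda,\lambda]$ for all $l,l'\ne j$.

List the players other than $j$ as $l_1=i,l_2,\dots,l_{n-1}$. Start from $Q^{l_1}(s^{-j})$ and replace $s^{l_1}$ by $o^{l_1}$, which changes nothing. Pass to $Q^{l_2}$, replace $s^{l_2}$ by $o^{l_2}$, and so on. After $n-2$ passages we reach $Q^{l_{n-1}}(o^{-j})$. One more passage gives $Q^{k(j)}(o^{-j})=c^j(t^j)/c^j(r^j)$.

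Each passage changes the value by a factor in $[1/\lambda,\lambda]$. Hence changing the $j$-th coordinate multiplies $R^i$ by at most $\lambda^{n-1}$. The function $R^i$ depends on $n-1$ coordinates, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
Take $c^j$ and $R^i$ from Lemma~\ref{le:near}, and let $x^j$ be proportional to $\mu^jc^j$. Fix $i$ and $r^i,t^i\in S^i$, and put $D=g^i(r^i,\cdot)-g^i(t^i,\cdot)$. Then $|D|\le1$, and $\E[R^iD]=0$ by Lemma~\ref{le:basic}(b). With $a=2/(\max R^i+\min R^i)$ we get
\[
|\E D|=\bigl|\E[(1-aR^i)D]\bigr|
\le\frac{\max R^i-\min R^i}{\max R^i+\min R^i}
\le\tanh\Bigl((n-1)^2\,\frac{\log\lambda}2\Bigr).
\]
The right-hand side is at most $(n-1)^2\theta$, because $\tanh$ is subadditive on $[0,\infty)$ and $\tanh(\frac12\log\lambda)=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
(b)$\Rightarrow$(a). If $\lambda=1$, each $R^i$ in Lemma~\ref{le:near} is constant. Multiplying each $c^j$ by $(\prod_iR^i)^{1/(n-1)}/R^j$ gives $\gamma^i=\prod_{j\ne i}c^j$.

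(a)$\Rightarrow$(e). Let $\Phi(x)^j$ be proportional to $c^jx^j$. This preserves supports. The payoffs of the pure strategies of player $i$ against $\Phi(x)$ in $g$ are a common positive multiple of their payoffs against $x$ in $\gamma\cdot g$.

(e)$\Rightarrow$(c). By Lemma~\ref{le:basic}(b), $\Phi((\mu^i/m^i)_i)$ is a common equilibrium.

For the last two implications, fix for each player $l$ a nonzero $l$-centered function $\varphi^l$ of $s^l$ alone. Such a function is not constant. For distinct $s^j,t^j\in S^j$, consider also the $j$-centered function
\[
f=\frac{\one_{\{s^j\}}}{\mu^j(s^j)}-\frac{\one_{\{t^j\}}}{\mu^j(t^j)}.
\]

(c)$\Rightarrow$(d). We show that a common equilibrium $x$ is completely mixed. Suppose that $x^j(s^j)>0=x^j(t^j)$, and take $i\ne j$. The family with $h^i=-h^j=\varphi^if$, and all other members zero, is balanced. In the harmonic game given by Lemma~\ref{le:basic}(a), the payoffs of player $i$ against $x$ are a positive multiple of $\varphi^i$. So $x^i$ is supported on the maximizers of $\varphi^i$. Using $-h$, it is also supported on the minimizers. This is impossible.

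(d)$\Rightarrow$(b). Let $i,j,k$ be distinct, and let $s,t$ differ exactly in coordinate $j$. For $l\in\{i,k\}$ put
\[
h^l(r)=\varphi^l(r^l)\,f(r^j)\prod_{l'\ne l,j}\one[r^{l'}=s^{l'}].
\]
Let $h^j=-h^i-h^k$, and let the remaining members be zero. This family is balanced. In the corresponding harmonic game, the payoff of $r^l$ against $x$ is
\[
\varphi^l(r^l)\Bigl(\prod_{l'\ne l,j}x^{l'}(s^{l'})\Bigr)
\Bigl(\frac{x^j(s^j)}{\mu^j(s^j)}\rho^l(s)-\frac{x^j(t^j)}{\mu^j(t^j)}\rho^l(t)\Bigr),
\qquad l\in\{i,k\}.
\]
At a completely mixed equilibrium the last factor vanishes for both values of $l$. Hence $\gamma^i(s)/\gamma^i(t)=\gamma^k(s)/\gamma^k(t)$, and so $\lambda=1$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:univ}}

By Theorem~\ref{th:char} we have $\lambda>1$. After renumbering the players, there are profiles $o_+,o_-\in S$, differing only in the strategy of player~2, such that
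\begin{equation}\label{eq:witness}
\frac{\gamma^1(o_+)}{\gamma^3(o_+)}=\lambda\,\frac{\gamma^1(o_-)}{\gamma^3(o_-)}.
\end{equation}
We first build a \emph{core game} out of copies of the strategies in these two profiles. We then add the remaining strategies, in such a way that no equilibrium uses them.

For $\omega\in\signs$, write $\rho^l(\omega)=\rho^l(o_\omega)$. Define
\[
p(\omega)=\frac{\rho^1(-\omega)}{\rho^1(+1)+\rho^1(-1)},\qquad
w^l=\sum_\omega p(\omega)\rho^l(\omega),\qquad
\delta=\sum_\omega p(\omega)\rho^3(\omega)\,\omega .
\]
The product $p(\omega)\rho^1(\omega)$ does not depend on $\omega$. Together with \eqref{eq:witness}, this gives $\delta>0$. Moreover $\rho^2(\omega)=w^2$ for both values of $\omega$.

Let $V=\sum_lu^l/w^l$, and define the following functions of $(\omega,a)\in\signs\times\prod_lA^l$:
\[
z^1=\frac{u^1}{w^1}-\omega\frac{w^3V}\delta,\qquad
z^3=\frac{u^3}{w^3}-V+\omega\frac{w^3V}\delta,\qquad
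z^l=\frac{u^l}{w^l}\quad(l\ne1,3).
\]
The term containing $\omega$ is the bet between players~1 and~3. Direct substitution gives
\begin{equation}\label{eq:bet}
\sum_lz^l=0,\qquad
\sum_\omega p(\omega)\rho^l(\omega)z^l(\omega,a)=u^l(a)\quad\text{for all $l$ and $a$}.
\end{equation}

In the core game, every player $l$ chooses an action $a^l\in A^l$ and a sign $\sigma^l\in\signs$. Player~2 also chooses the coin $\omega\in\signs$, and player~1 also chooses a pair $(b,e)\in\signs\times A^2$. Let $C^l$ be the resulting strategy sets, and put $\sigma=\prod_l\sigma^l$. With $Z=\max_{l,\omega,a}|z^l(\omega,a)|$, set
\[
M_1=Z+1,\qquad
M_2=\frac{w^3(Z+(n-1)M_1)+1}\delta,\qquad
M_3=|A^2|(M_2+1).
\]
Define
\begin{align*}
h^1&=\sigma z^1+M_1\sigma^1\sigma^3+M_3\,b\,\omega\,\one[e=a^2],\\
h^2&=\sigma z^2+M_1\sigma^2\sigma^3-M_2\sigma^3\omega-M_3\,b\,\omega\,\one[e=a^2],\\
h^3&=\sigma z^3-M_1\sigma^3\sum_{l\ne3}\sigma^l+M_2\sigma^3\omega,\\
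h^l&=\sigma z^l+M_1\sigma^l\sigma^3\qquad(l\ge4).
\end{align*}
These functions add up to zero. Each summand of $h^l$ is odd in one of the signs chosen by player $l$. So $h$ is balanced for uniform measures on the sets $C^l$. The core game $g_0$ has payoffs $g_0^l=\rho^l(\omega)h^l$. On $C^l$, let $\alpha^l$ be the action coordinate.

\begin{lemma}\label{le:core}
The map $\alpha_*$ sends $\NE(g_0)$ onto $\NE(u)$, has convex fibers there, and is a homotopy equivalence. In every equilibrium of $g_0$, each player gets at least $w_0=\min\{1,w^1,\dots,w^n\}$.
\end{lemma}

\begin{proof}
For a mixed profile $x$ and $\bar a\in A^2$, put
\[
B(\bar a)=\E\bigl[\rho^1(\omega)\,\omega\,\one[a^2=\bar a]\bigr],\qquad
T(\bar a)=\E\bigl[b\,\one[e=\bar a]\bigr].
\]
Call $x$ \emph{calibrated} if $B\equiv0$. By the definition of $p$, this means that $\omega$ has law $p$ and is independent of $a^2$.

\emph{Step 1: every equilibrium is calibrated.}
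The payoff of player~1 depends on $(b,e)$ only through the additive term $M_3bB(e)$. If $B\not\equiv0$, she therefore uses only pairs with $bB(e)>0$, and so at most one value of $b$ for each $e$. One of these pairs, say $(b_0,e_0)$, has probability at least $1/|A^2|$. Thus $b_0T(e_0)\ge1/|A^2|$.

Since $b_0B(e_0)>0$, player~2 uses a strategy with $a^2=e_0$ and $\omega=b_0$. Neither $z^2$ nor $\rho^2$ depends on $\omega$, so her payoff depends on $\omega$ only through the term
\begin{equation}\label{eq:coin}
-w^2\,\omega\,\bigl(M_2\E\sigma^3+M_3T(a^2)\bigr).
\end{equation}
We have $b_0(M_2\E\sigma^3+M_3T(e_0))\ge-M_2+(M_2+1)>0$. She therefore gains by reversing $\omega$, a contradiction.

\emph{Step 2: the signs.}
Against a calibrated profile, the payoff of a pure strategy of player~3 is $\sigma^3$ times a coefficient that depends only on $a^3$. This coefficient is at least
\[
M_2\delta-w^3(Z+(n-1)M_1)=1.
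\]
So all her best replies have $\sigma^3=1$, and they give her at least $1$.

Suppose also that $\sigma^3=1$ almost surely, and let $l\ne3$. Whatever the other coordinates of her strategy, the coefficient of $\sigma^l$ in the payoff of player $l$ is at least $w^l(M_1-Z)=w^l$. So all her best replies have $\sigma^l=1$. The part of her payoff that does not contain $\sigma^l$ is zero if $l\ne2$. For $l=2$ it is \eqref{eq:coin}, which she can make nonnegative. Hence her best replies give her at least $w^l$. Together with Step~1, this proves the last assertion of the lemma.

\emph{Step 3: the actions.}
Let $x$ be calibrated, with all $\sigma^l=1$ almost surely, and let $y=\alpha_*x$. By \eqref{eq:bet} and independence, a pure strategy of player $l\ne2$ with $\sigma^l=1$ pays $u^l(a^l,y^{-l})$ plus a constant. A pure strategy of player~2 with $\sigma^2=1$ pays
\begin{equation}\label{eq:two}
u^2(a^2,y^{-2})+w^2M_1-w^2\,\omega\,\bigl(M_2+M_3T(a^2)\bigr).
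\end{equation}
By Steps~1 and~2, these formulas apply to any $x\in\NE(g_0)$. Then $y^l$ is a best reply in $u$ for $l\ne2$. If $y^2(a^2)>0$, player~2 uses $a^2$ with both values of $\omega$, so the last term of \eqref{eq:two} vanishes. For any other action she can make that term nonnegative. Hence $y^2$ is a best reply too, and $y\in\NE(u)$.

\emph{Step 4: lifting equilibria.}
Given $y\in\NE(u)$, define a profile $\iota(y)$ as follows. All $\sigma^l$ equal $1$, and the other coordinates are independent. The action $a^l$ has law $y^l$, the coin has law $p$, the coordinate $e$ is uniform, and $\E b=-M_2/(M_2+1)$. This profile is calibrated and has $T\equiv-M_2/M_3$. By Steps~2 and~3 it is an equilibrium. The map $\iota$ is continuous, and $\alpha_*\iota(y)=y$.

In the fiber over $y$, Steps~1 and~2 determine the strategies of all players except player~1. With these strategies fixed, the equilibrium conditions and the condition on the marginal are linear constraints on $x^1$. So the fiber is convex. The segments from $x$ to $\iota(\alpha_*x)$ thus give a homotopy, within $\NE(g_0)$, between the identity and $\iota\circ\alpha_*$.
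\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
\emph{The extension.}
Let $\check S^l=(C^l\sqcup S^l)\times\signs$, with elements $(t^l,d^l)$. Since $|C^l|\le4N^2$, this gives (c). If $t^l\in S^l$, put $\pi^l(t^l,d^l)=t^l$. If $t^l\in C^l$, put $\pi^l(t^l,d^l)=o_+^l$ for $l\ne2$, and $\pi^2(t^2,d^2)=o^2_\omega$, where $\omega$ is the coin in $t^2$. These maps define $\check\gamma$. Let $\alpha^l$ be the action coordinate when $t^l\in C^l$, and arbitrary otherwise.

Fix a rational $q$ with $0<q<\min_{l,s^l}\mu^l(s^l)/m^l$. Let $\check\mu^l$ spread the mass $qm^l$ uniformly over $C^l\times\signs$. For each $s^l\in S^l$, a positive part of $\mu^l(s^l)$ is not yet accounted for. Divide it equally between $(s^l,+1)$ and $(s^l,-1)$. Then $(\check\mu,\check\gamma)$ is an extension of $(\mu,\gamma)$. Write $\check\rho^l=1/(m^l\check\gamma^l)$.

\emph{The game.}
Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and largest values taken by $\rho^1,\dots,\rho^n$ on $S$, and put
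\[
p_0=\frac{q\rho_{\min}}{\rho_{\max}}<1,\qquad
\eta=\frac{p_0^{\,n-1}w_0}{2\rho_{\max}}.
\]
Let $I^l=\one[t^l\in C^l]$. With players counted modulo $n$, define
\[
\check h^l=\Bigl(\prod_kI^k\Bigr)h^l+\eta\,d^l(I^{l+1}-q)-\eta\,d^{l-1}(I^l-q),
\]
where the first term is zero outside the core. That term is $l$-centered for $\check\mu$, and so are $d^l$ and $I^l-q$. Also $\sum_l\check h^l=0$. By Lemma~\ref{le:basic}(a), the game $g=(\check\rho^l\check h^l)_l$ is normalized and harmonic.

\emph{Its equilibria.}
We claim that the equilibria of $g$ are exactly those of $g_0$, with all $d^l=1$. Lemma~\ref{le:core} then gives (a) and (b).

Against a mixed profile, the strategy $(t^l,d^l)$ pays
\begin{equation}\label{eq:outer}
K^l(t^l)+\eta\,d^lD^l-\eta\,(I^l-q)F^l,
\end{equation}
where $D^l=\E[\check\rho^l(I^{l+1}-q)]$ and $F^l=\E[\check\rho^ld^{l-1}]$ depend only on the opponents of $l$. The function $K^l$ comes from the first term of $\check h^l$. It vanishes on $S^l$ and sums to zero over $C^l$. In particular $\max_{C^l}K^l\ge0$.

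Let $x\in\NE(g)$ and $P^l=\E I^l$. Suppose that $P^l<p_0$. Then
\[
D^{l-1}\le\rho_{\max}P^l-q\rho_{\min}<0,
\]
so $d^{l-1}=-1$ almost surely and $F^l<0$. By \eqref{eq:outer}, all best replies of player $l$ lie in the core, and so $P^l=1$. This contradiction shows that $P^l\ge p_0$ for every $l$.

Let $\xi^l$ be the law of $t^l$ conditional on $I^l=1$. For $t^l\in C^l$,
\[
K^l(t^l)=\Bigl(\prod_{k\ne l}P^k\Bigr)g_0^l(t^l,\xi^{-l}).
\]
By \eqref{eq:outer}, $\xi^l$ is supported on the maximizers of this function. Hence $\xi\in\NE(g_0)$, and Lemma~\ref{le:core} gives
\begin{equation}\label{eq:gain}
\max_{C^l}K^l\ge p_0^{\,n-1}w_0>\eta\rho_{\max}\ge\eta F^l.
\end{equation}
So all best replies lie in the core, and $P^l=1$ for every $l$. Then $D^l>0$, and therefore $d^l=1$ almost surely.

Conversely, take an equilibrium of $g_0$ and set all $d^l=1$. Then $D^l>0$ and \eqref{eq:gain} holds. By \eqref{eq:outer}, this profile is an equilibrium of $g$. This proves the claim.

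Finally, all the data are given by the explicit rational formulas above. For fixed $n$, the game has polynomially many entries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:hard}]
Harmonic games are $n$-player games, which gives one direction. For the other, build $g$ from $u$ by Theorem~\ref{th:univ}, and find a point within $\eps/\max_l|\check S^l|$ of $\NE(g)$. Summing its coordinates over the fibers of the maps $\alpha^l$ gives a point within $\eps$ of $\NE(u)$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:one}}

\begin{proof}[Proof of Theorem~\ref{th:one}]
We may assume that the payoffs of $u$ lie in $[0,1]$. Player~3 chooses a sign $\sigma^3$. Player $l\in\{1,2\}$ chooses either a pair $(\sigma^l,a^l)\in\signs\times A^l$ or an extra strategy $*$, at which we set $\sigma^l=0$. Let $\sigma=\sigma^1\sigma^2\sigma^3$, and read $\sigma u^l$ as $0$ if someone plays $*$.

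For $l=1,2$, put $q^l=1/|S^l|\le1/3$ and $f^l=\one_{\{*\}}-q^l$. Set
\[
\zeta=\frac{\min\{1,|\beta-1|\}\,q^1q^2}{12},\qquad
M=\frac{7\operatorname{sgn}(\beta-1)}\zeta,\qquad
L=\frac{|M|+3}\zeta,
\]
and define
\begin{align*}
h^1&=Lf^1f^2+2\sigma^1\sigma^3+\sigma u^1,\\
h^2&=-Lf^1f^2-M\sigma^3f^2+2\sigma^2\sigma^3+\sigma u^2,\\
h^3&=M\sigma^3f^2-2\sigma^3(\sigma^1+\sigma^2)-\sigma(u^1+u^2).
\end{align*}
This family is balanced for $\mu\equiv1$, so $g=(h^l/|S^l|)_l$ is harmonic for $\mu\equiv1$ and $\gamma\equiv1$. Multiply the payoffs of player~3 against $(*,*)$ by $\beta$. In studying the equilibria of the new game, we may drop the factors $1/|S^l|$.

Let $P^l$ be the probability that player $l$ plays $*$. For player~1, the advantage of $*$ over any other strategy differs from $L(P^2-q^2)$ by at most $3\le L\zeta$. For player~2, it differs from $-L(P^1-q^1)$ by at most $|M|+3=L\zeta$. In equilibrium we therefore have
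\begin{align*}
P^2-q^2>\zeta&\ \Rightarrow\ P^1=1,&
P^1-q^1>\zeta&\ \Rightarrow\ P^2=0,\\
P^2-q^2<-\zeta&\ \Rightarrow\ P^1=0,&
P^1-q^1<-\zeta&\ \Rightarrow\ P^2=1.
\end{align*}
Since $\zeta<q^l<1-\zeta$, each of the four hypotheses implies the next one, cyclically. They cannot all hold, so none does:
\begin{equation}\label{eq:box}
|P^l-q^l|\le\zeta\qquad(l=1,2).
\end{equation}

Whenever \eqref{eq:box} holds, we have $P^l\ge q^l/2$, and thus $|\beta-1|(1-q^2)P^1P^2\ge2\zeta$. The coefficient of $\sigma^3$ in the payoff of player~3 is then at least
\[
M(P^2-q^2)+M(\beta-1)(1-q^2)P^1P^2-6\ge-7+14-6>0 .
\]
Her only best reply is $\sigma^3=1$. Given this, the coefficient of $\sigma^l$ in the payoff of player $l\in\{1,2\}$ is at least $1$, so no best reply has $\sigma^l=-1$.

In an equilibrium, let $y^l$ be the law of $a^l$ conditional on not playing $*$. The strategy $(1,a^1)$ pays $(1-P^2)u^1(a^1,y^2)$ plus a constant, and similarly for player~2. Hence $y\in\NE(u)$. Since $0<P^l<1$, each of these players is indifferent between $*$ and the other strategies she uses:
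\begin{equation}\label{eq:indiff}
\begin{aligned}
L(P^2-q^2)&=2+(1-P^2)u^1(y),\\
-L(P^1-q^1)&=M+2+(1-P^1)u^2(y).
\end{aligned}
\end{equation}

Conversely, let $y\in\NE(u)$. Each equation in \eqref{eq:indiff} is linear in one unknown, and has a unique solution because $L>1$. On the interval given by \eqref{eq:box}, the left-hand side ranges over $[-L\zeta,L\zeta]$, while the right-hand side has absolute value at most $L\zeta$. So the solutions satisfy \eqref{eq:box}. By the computations above, the profile determined by $y$, $P^1$, $P^2$, and positive signs is an equilibrium.

Thus conditioning is a continuous bijection between two compact sets of equilibria, and hence a homeomorphism.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:approx}}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Number the players as in \eqref{eq:witness}. The two players of $u$ will be players~1 and~3, with actions $a^1,a^3$ and payoffs $u^1,u^3$. Player~1 chooses $(\sigma^1,b,a^1)$, player~2 chooses $\omega$, and player~3 chooses $(\sigma^3,a^3)$, where $\sigma^1,b,\omega,\sigma^3\in\signs$. Any further player has two strategies that affect no payoff. Put $z=u^1-\omega(u^1+u^3)/\theta$ and
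\begin{align*}
G^1&=\sigma^1\sigma^3(1+z)+4b\omega/\theta,\\
G^2&=-\omega(4b+2\sigma^3)/\theta,\\
G^3&=(1+\theta\omega)\bigl(-\sigma^1\sigma^3(1+z)+2\sigma^3\omega/\theta\bigr),
\end{align*}
with $G^l=0$ for $l\ge4$. Since $|1+z|\le4/\theta$, we have $|G^l|\le12/\theta$ for all $l$. So $g=\frac12+\frac\theta{24}G$ has payoffs in $[0,1]$, and it satisfies (a).

\emph{Harmonicity.}
Map the strategy $\omega$ of player~2 to $o^2_\omega$, and every strategy of player $l\ne2$ to $o_+^l$. This defines $\check\gamma$. As $\lambda=(1+\theta)/(1-\theta)$, equation \eqref{eq:witness} provides $\kappa>0$ with
\[
(1+\theta\omega)\gamma^3(o_\omega)=\kappa\,\gamma^1(o_\omega)\qquad(\omega=\pm1).
\]
Let $\check\mu^2(\omega)=\gamma^1(o_{-\omega})/(2\gamma^2(o_+))$. Let the other measures be uniform, with total mass $1/\kappa$ for player~3 and $1$ for everyone else.

The functions $G^1$ and $G^3$ are $1$-centered and $3$-centered, respectively, and $G^2$ is odd in $\omega$. The left-hand side of \eqref{eq:harm} for $G$ is therefore
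\[
\gamma^1(o_\omega)\Bigl(G^1+G^2+\frac{G^3}{1+\theta\omega}\Bigr)=0 .
\]
So $G$ is harmonic, and so is $g$.

\emph{The coin is almost fair.}
An $(\eps\theta/648)$-equilibrium of $g$ is an $\eta$-equilibrium of $G$, where $\eta=\eps/27\le1/27$. Fix such a profile and put $\tau=\E\omega/\theta$. We claim that $|\tau|\le\eta$.

Suppose that $\tau\ne0$, and let $\chi$ be its sign. By switching to $\omega=-\chi$, player~2 gains
\[
\frac{1+\theta|\tau|}\theta\,\bigl(4\chi\E b+2\chi\E\sigma^3\bigr).
\]
This is at most $\eta$, and the first factor is at least $1$. Hence $4\chi\E b\le2+\eta\le3$. By resetting $b$ to $\chi$, player~1 gains $4|\tau|(1-\chi\E b)\ge|\tau|$. This proves the claim.

\emph{The game between players~1 and~3.}
Averaging over $\omega$ turns $G^1$ and $G^3$ into
\begin{align*}
&H^1-\tau\sigma^1\sigma^3(u^1+u^3)+4b\tau,\\
&H^3+\tau\sigma^3\bigl(2+\sigma^1[u^1+u^3-\theta^2(1+u^1)]\bigr),
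\end{align*}
where
\[
H^1=\sigma^1\sigma^3(1+u^1),\qquad H^3=\sigma^3\bigl(2-\sigma^1(1-u^3)\bigr).
\]
Player~1 can change $(\sigma^1,a^1)$ without changing the law of $b$. The other terms containing $\tau$ are at most $2\eta$ and $4\eta$ in absolute value. So, in the two-player game $(H^1,H^3)$, player~1 can gain at most $5\eta$ by deviating, and player~3 at most $9\eta$.

Let $P^l$ be the probability that $\sigma^l=-1$. The coefficient of $\sigma^3$ in $H^3$ is at least $1$, so resetting $\sigma^3$ to $1$ gains at least $2P^3$. Hence $P^3\le9\eta/2\le1/6$. For every $a^1$, the expected coefficient of $\sigma^1$ in $H^1$ is then at least $1-3P^3\ge1/2$. Resetting $\sigma^1$ to $1$ gains at least $P^1$, so $P^1\le5\eta$.

Let $y^1,y^3$ be the laws of $a^1,a^3$. Player~1 gets at most $1+u^1(y)$ in $H^1$, and the strategy $(1,a^1)$ would give her at least $1+u^1(a^1,y^3)-4P^3$. Thus
\[
u^1(a^1,y^3)-u^1(y)\le5\eta+4P^3\le23\eta\le\eps .
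\]
Player~3 gets at most $1+u^3(y)+2P^1$ in $H^3$, and the strategy $(1,a^3)$ would give her at least $1+u^3(y^1,a^3)$. Thus
\[
u^3(y^1,a^3)-u^3(y)\le9\eta+2P^1\le19\eta\le\eps .
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:approx}]
Part (a) follows from Proposition~\ref{pr:upper}, since $\theta(\check\gamma)\le\theta(\gamma)$.

For (b) and (c), choose $\eps\le1$ small enough for both lower bounds quoted before the corollary, and let $\eps_0=\eps/648$. In Theorem~\ref{th:approx} the pair $(\check\mu,\check\gamma)$ does not depend on $u$, and a query to $g$ is answered by querying $u$ at one profile. This gives (b). For rational $\gamma$, the game $g$ and the marginals are computable in polynomial time, which gives (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abdou et~al.(2022)]{APSV}
Abdou, J., Pnevmatikos, N., Scarsini, M., and Venel, X. (2022).
Decomposition of games: some strategic considerations.
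\emph{Mathematics of Operations Research}, 47(1). Statement numbers refer to arXiv:1901.06048, version of April 2020.

\bibitem[Alth\"ofer(1994)]{Alt}
Alth\"ofer, I. (1994).
On sparse approximations to randomized strategies and convex combinations.
\emph{Linear Algebra and its Applications}, 199:339--355.

\bibitem[Anagnostides et~al.(2025)]{AFSZ}
Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B.~H. (2025).
A polynomial-time algorithm for variational inequalities under the Minty condition.
arXiv:2504.03432.

\bibitem[Cai and Daskalakis(2011)]{CD}
Cai, Y. and Daskalakis, C. (2011).
On minmax theorems for multiplayer games.
In \emph{Proceedings of SODA 2011}.

\bibitem[Candogan et~al.(2011)]{CMOP}
Candogan, O., Menache, I., Ozdaglar, A., and Parrilo, P.~A. (2011).
Flows and decompositions of games: harmonic and potential games.
\emph{Mathematics of Operations Research}, 36(3):474--503.

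\bibitem[Chen et~al.(2009)]{CDT}
Chen, X., Deng, X., and Teng, S.-H. (2009).
Settling the complexity of computing two-player Nash equilibria.
\emph{Journal of the ACM}, 56(3).

\bibitem[Daskalakis et~al.(2009)]{DGP}
Daskalakis, C., Goldberg, P.~W., and Papadimitriou, C.~H. (2009).
The complexity of computing a Nash equilibrium.
\emph{SIAM Journal on Computing}, 39(1):195--259.

\bibitem[Etessami and Yannakakis(2010)]{EY}
Etessami, K. and Yannakakis, M. (2010).
On the complexity of Nash equilibria and other fixed points.
\emph{SIAM Journal on Computing}, 39(6):2531--2597.

\bibitem[G\"o\"os and Rubinstein(2018)]{GR}
G\"o\"os, M. and Rubinstein, A. (2018).
Near-optimal communication lower bounds for approximate Nash equilibria.
In \emph{Proceedings of FOCS 2018}. arXiv:1805.06387.

\bibitem[Lazarsfeld et~al.(2026)]{Laz}
Lazarsfeld, J., Barakat, A., Abernethy, J., Muthukumar, V., Piliouras, G., Wibisono, A., and Ziani, J. (2026).
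Linear last-iterate convergence rates for optimistic learning in harmonic games.
arXiv:2610.18560.

\bibitem[Legacci et~al.(2024)]{LMPPP}
Legacci, D., Mertikopoulos, P., Papadimitriou, C.~H., Piliouras, G., and Pradelski, B.~S.~R. (2024).
No-regret learning in harmonic games: extrapolation in the face of conflicting interests.
In \emph{Proceedings of NeurIPS 2024}. arXiv:2412.20203.

\bibitem[Morris(1994)]{Mor}
Morris, S. (1994).
Trade with heterogeneous prior beliefs and asymmetric information.
\emph{Econometrica}, 62(6):1327--1347.

\bibitem[Rubinstein(2016)]{Rub}
Rubinstein, A. (2016).
Settling the complexity of computing approximate two-player Nash equilibria.
In \emph{Proceedings of FOCS 2016}. arXiv:1606.04550.

\bibitem[Samet(1998)]{Sam}
Samet, D. (1998).
Common priors and separation of convex sets.
\emph{Games and Economic Behavior}, 24:172--174.

\bibitem[Tewolde and Conitzer(2021)]{TC}
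Tewolde, E. and Conitzer, V. (2021).
Game transformations that preserve Nash equilibria or best-response sets.
arXiv:2111.00076.

\bibitem[von Neumann and Morgenstern(1944)]{vNM}
von Neumann, J. and Morgenstern, O. (1944).
\emph{Theory of Games and Economic Behavior}.
Princeton University Press.

\end{thebibliography}

\section{List of symbols}

\noindent
\begin{tabular}{p{.14\textwidth}p{.78\textwidth}}
$A^i$ & strategy set of player $i$ in the simulated game $u$\\
$C^i$ & strategy set of player $i$ in the core game $g_0$\\
$\NE(g)$ & set of Nash equilibria of $g$\\
$h$ & balanced family of transfers\\
$m^i$ & total mass of $\mu^i$\\
$o_+,o_-$ & profiles at which the disagreement is attained, see \eqref{eq:witness}\\
$\alpha_*$ & map sending a mixed profile to its marginals\\
$\gamma\cdot g$ & game $g$ scaled by $\gamma$\\
$\theta(\gamma)$ & disagreement of $\gamma$, equal to $(\lambda(\gamma)-1)/(\lambda(\gamma)+1)$\\
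$\mu,\gamma$ & measure vector and co-measure vector on $S$\\
$\check\mu,\check\gamma$ & measure vector and co-measure vector on $\check S$\\
$\rho^i$ & weight $1/(m^i\gamma^i)$ with which player $i$ evaluates transfers\\
$\sigma^i,\omega$ & sign chosen by player $i$, and coin chosen by player~2
\end{tabular}

\end{document}
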